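# Bounding weighted hazard ratios under dependent censoring for causal inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Zhang, Gerhard and Tan (2026) showed that a correct propensity score does not make weighted Kaplan–Meier or weighted Cox analysis consistent when censoring depends on prognostic covariates. We determine what these analyses still establish. Suppose that censoring depends arbitrarily on measured or unmeasured prognostic factors, and that treatment changes the censoring hazard by a function of time only. We prove that the limit of the weighted Breslow–Peto hazard ratio can neither reverse nor exaggerate the treatment effect: it lies in the smallest interval containing 1 and all conditional cumulative hazard ratios. Proportional hazards, rare events and absence of ties are not required. The condition on censoring is necessary, and confounding or differential censoring of strength $\Gamma$ widens the interval by exactly the factor $\Gamma$. Under the same assumptions, the two weighted Kaplan–Meier curves can approach any prescribed pair of curves although treatment reduces everyone's hazard by the same factor. Contrasts designed to be free of the censoring distribution therefore have no such guarantee. In discrete time we give a recursion that decides exactly which weighted data are compatible with absence of harm. The hazard-ratio bound extends to quantitative exposures.

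**Key words and phrases.** Attenuation; Breslow–Peto estimation; Dependent censoring; Hazard ratio; Kaplan–Meier estimation; Propensity score weighting; Sensitivity analysis.

## 1 Introduction

An observational survival study commonly reports two weighted Kaplan–Meier (KM) curves and one weighted Cox hazard ratio, with weights from a propensity score (PS) model (Cole & Hernán 2004; Xie & Liu 2005). Xu et al. (2026) identified the assumptions behind this practice. Besides a correct PS model, the methods need censoring to be unrelated to the covariates within each treatment group, which they call the constant non-censoring probability (CCP) model. The alternative they offer is that survival is unrelated to the covariates, in which case weighting is unnecessary. The CCP model fails whenever entry date, disenrollment or a competing event is related to prognosis. If the responsible factors are unmeasured, censoring weights cannot repair the failure. It is then natural to ask what the reported curves and hazard ratio mean.

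Three lines of work bear on this question. The first shows that the log-rank test keeps its level under certain forms of covariate-dependent censoring (Kong & Slud 1997; DiRienzo & Lagakos 2001a). It concerns the null hypothesis of no effect. The second shows that omitting a covariate from a Cox model attenuates the treatment coefficient (Gail et al. 1984; Struthers & Kalbfleisch 1986; Bretagnolle & Huber-Carol 1988). It starts from a conditional Cox model. The third questions the causal meaning of hazard ratios, because the risk sets become selected and the estimand depends on censoring (Hernán 2010; Aalen et al. 2015; Martinussen et al. 2020; see Bartlett et al. 2026 for a recent account). Contrasts of survival curves, or hazard ratios corrected for censoring, are often recommended instead (Xu & O'Quigley 2000; Uno et al. 2014).

We study the limits of the usual weighted estimators with no model for survival and with censoring that may depend on prognosis. In this setting the hazard ratio keeps a causal interpretation and the recommended contrasts lose theirs. The results are as follows; Table 1 gives an overview.

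- We prove that if the conditional cumulative hazard ratio always lies between $l$ and $r$, then the limiting weighted hazard ratio lies between $\min(1,l)/\Gamma$ and $\Gamma\max(1,r)$ (Proposition 1). Here $\Gamma=1$ for *separable* designs. With a correct PS model, these include the CCP model and all censoring that is unaffected by treatment, even if it is informative. In continuous time, an identity links the hazard ratio to a nonnegatively weighted average of conditional effects (Proposition 2).

- We show that both endpoints are sharp, and that separability is necessary for the bound with $\Gamma=1$ (Proposition 3).

- We show that weighted KM curves obey no bound of this type (Proposition 4). The failure is inherited by every estimator of a continuous, censoring-free contrast that uses only the weighted two-sample data.

- We characterize all weighted discrete-time data that can arise when treatment harms no stratum (Proposition 5). This gives the exact replacement for the comparison of two KM curves.

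- We extend the attenuation bound to Cox regression on a quantitative exposure (Proposition 6).

**Table 1.** Limits of weighted analyses when the conditional cumulative hazard ratio lies in $[l,r]$.

| Design | Weighted KM curves | Weighted hazard ratio |
|---|---|---|
| Correct PS and CCP models | consistent | in $[\min(1,l),\ \max(1,r)]$ |
| Separable | essentially arbitrary, if $l=r\ne1$ | in $[\min(1,l),\ \max(1,r)]$ |
| Within a factor $\Gamma$ of separable | essentially arbitrary, if $l=r\ne1$ | in $[\min(1,l)/\Gamma,\ \Gamma\max(1,r)]$ |

Section 2 gives the setup and Section 3 reviews the weighted estimators. Section 4 treats hazard ratios, Section 5 treats KM curves, and Section 6 treats quantitative exposures. Section 7 is a numerical illustration. All proofs are in the Supplement.

## 2 Setup

We observe independent copies of $(Y,\Delta,A,X)$, where $A\in\{0,1\}$ is the treatment, $X$ is a vector of baseline covariates, $Y=\min(U,C)$ and $\Delta=1\{U\le C\}$. The survival time $U>0$ and censoring time $C$ equal the potential values $(U^{(A)},C^{(A)})$. Follow-up is restricted to $(0,\tau]$. Time may be discrete, continuous or mixed.

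Let $L$ be any variable that includes $X$ and satisfies

$$A\perp U^{(a)}\mid L,\qquad U^{(a)}\perp C^{(a)}\mid A=a,L,\qquad a=0,1. \tag{1}$$

The choice $L=X$ gives the assumptions of Xu et al. (2026). In general, $L$ may contain unmeasured frailties, or even $(U^{(0)},U^{(1)})$, in which case (1) holds automatically. We call the values of $L$ *strata*. Write

$$S_a(t\mid L)=P(U^{(a)}>t\mid L),\qquad \Lambda_a(t\mid L)=-\log S_a(t\mid L),$$

$$G_a(t\mid L)=P(C^{(a)}\ge t\mid A=a,L).$$

No structure is imposed on these functions.

Subjects in group $a$ receive a weight $w_a(X)\ge0$, to be thought of as the limit of a fitted inverse probability weight. Weighting, treatment assignment and censoring enter our results only through

$$H_a(t,L)=w_a(X)\,P(A=a\mid L)\,G_a(t\mid L). \tag{2}$$

This function is nonincreasing and left-continuous in $t$. We call $(H_0,H_1)$ the *design*.

A pair $(H_0^*,H_1^*)$ of nonnegative functions, each nonincreasing in $t$, is *separable* if

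$$H_1^*(t,L)=b(t)H_0^*(t,L),\qquad 0<t\le\tau, \tag{3}$$

for some nonrandom function $b(t)\in(0,\infty)$. Suppose that the weights remove confounding, so that $w_a(X)P(A=a\mid L)=1$. Then the design is separable in each of the following cases.

- Censoring does not depend on $L$ within treatment groups. This is the CCP model.
- Censoring depends on $L$ in any way, but $G_1=G_0$. Examples are administrative censoring with prognosis related to entry date, and a competing event whose conditional hazard is unaffected by treatment.
- The censoring time is the minimum of two conditionally independent times, one of each kind.

Individual strata may have $H_a(t,L)=0$, so positivity of censoring is not assumed. A factorization condition of this kind was used by Kong & Slud (1997) for tests of no effect.

We say that the design is *within a factor $\Gamma$ of separable* if there are a separable pair and constants $\Gamma_0,\Gamma_1\ge1$ such that

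$$H_a^*\le H_a\le\Gamma_aH_a^*\quad(a=0,1),\qquad \Gamma=\Gamma_0\Gamma_1. \tag{4}$$

For example, suppose that

$$c_1\le\frac{w_1(X)P(A=1\mid L)}{w_0(X)P(A=0\mid L)}\le c_1\Gamma',\qquad c_2\le \frac{G_1(t\mid L)}{G_0(t\mid L)}\le c_2\Gamma''$$

for constants $c_1,c_2>0$. Then (4) holds with $H_0^*=H_0$, $H_1^*=c_1c_2H_0$ and $\Gamma=\Gamma'\Gamma''$. The factor $\Gamma'$ covers both PS misspecification and unmeasured confounding. With a correct PS model for $X$, it may be taken as the square of the parameter in the sensitivity model of Tan (2006).

## 3 Existing weighted survival analysis

### 3.1 Estimators and their limits

By (1), the weighted risk-set and event functions are

$$W_a(t)=E[w_a(X)1\{A=a,Y\ge t\}]=E\{H_a(t,L)S_a(t-\mid L)\},$$

$$N_a(t)=E[w_a(X)1\{A=a,Y\le t,\Delta=1\}]=-E\int_{(0,t]}H_a(s,L)\,dS_a(s\mid L).$$

We assume throughout that $E\,w_a(X)<\infty$, $W_a(\tau)>0$ and $N_a(\tau)>0$ for $a=0,1$. Time integrals without limits are over $(0,\tau]$.

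The weighted KM estimator converges to the product integral

$$\breve S_a(t)=\prod_{s\le t}\{1-dN_a(s)/W_a(s)\}.$$

The weighted Cox estimator with the Breslow–Peto treatment of ties, denoted by $\hat\theta$, converges to $\breve\theta=\log\breve h$. Here $\breve h$ solves

$$D(h):=\int\frac{W_0\,dN_1-hW_1\,dN_0}{W_0+hW_1}=0. \tag{5}$$

The function $D$ decreases strictly from $N_1(\tau)$ to $-N_0(\tau)$, so the root exists and is unique. Limits of this form under misspecification go back to Struthers & Kalbfleisch (1986) and Lin & Wei (1989). Under correct PS and CCP models, $\breve\theta$ is the hazard-ratio parameter of Xu et al. (2026). Otherwise $\breve S_a$ and $\breve\theta$ generally differ from their intended targets.

### 3.2 What is known under independent censoring

Suppose that the PS and CCP models hold and that time is continuous. Then $D(h)$ is the integral of a nonincreasing function against the difference between the marginal treated hazard and $h$ times the marginal control hazard. Integration by parts, as used for log-rank statistics by Gill (1980), bounds $\breve h$ by the largest marginal cumulative hazard ratio. Jensen's inequality then relates marginal and conditional ratios.

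This argument is unavailable under dependent censoring. The hazards $dN_a/W_a$ are no longer marginal hazards, and Proposition 4 will show that the curves they generate are essentially unrestricted. We are not aware of an earlier attenuation theorem that allows arbitrary conditional hazards together with censoring that depends on the omitted factors.

## 4 Bounding weighted hazard ratios

### 4.1 The main bound

**Proposition 1.** *Suppose that (1) and (4) hold, and let $l,r\in(0,\infty)$.*

*(i) If $\Lambda_1(t\mid L)\le r\Lambda_0(t\mid L)$ for all $t\le\tau$ almost surely, then $\breve h\le\Gamma\max(1,r)$.*

*(ii) If $\Lambda_1(t\mid L)\ge l\Lambda_0(t\mid L)$ for all $t\le\tau$ almost surely, then $\breve h\ge\min(1,l)/\Gamma$.*

Only cumulative hazards are restricted. The conditional hazards may cross, and their ratio may vary with time and stratum. For a separable design, the proposition has three consequences.

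- If treatment lowers survival in no stratum at any time, then $\breve h\le1$.
- If the conditional hazard ratio is a constant $r$, then $\breve h$ lies between 1 and $r$, whatever the baseline hazards of the strata and their relation to censoring.
- If $\breve h=0.7$, then with positive probability a stratum has, at some time, a cumulative hazard ratio below any given number exceeding 0.7.

When $G_1=G_0$, the weights remove confounding and there are no ties, the first consequence can also be read from the monotonicity of log-rank scores. That property was exploited by Magirr & Burman (2019) under independent censoring. The bound for $r>1$ needs a different argument.

For $\Gamma>1$, Proposition 1 is an inequality of the type of Cornfield et al. (1959), stated for the Cox estimand itself. A hazard ratio $\breve h>1$ can be explained without harm to any stratum only if $\Gamma\ge\breve h$. The hazard-ratio bounds of Ding & VanderWeele (2016) use different sensitivity parameters and a rare-outcome assumption. Here events may be common, and the same parameter also accounts for dependent censoring.

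The proof uses the fact that the two groups' residuals from the pooled Breslow hazard sum to zero at every time. The score can therefore be divided between the groups in any time-dependent proportion. One choice of proportion turns each stratum's contribution into the integral of a nonincreasing function against a convexity gap. In continuous time this yields an identity.

**Proposition 2.** *Suppose that (1) holds, the design is separable, and $S_0(\cdot\mid L)$ and $S_1(\cdot\mid L)$ are continuous. Write $h=\breve h$ and*

$$Q(t)=\exp\Big\{-\int_0^t\frac{dN_0+dN_1}{W_0+hW_1}\Big\},\qquad y(t,L)=\frac{S_0(t\mid L)}{Q(t)}.$$

*There is a nonnegative measure $\mu_L$ on $(0,\tau]$ with*

$$\mu_L([t,\tau])=\Big\{\frac1{Q(t)H_0(t,L)}+\frac1{hQ(t)^hH_1(t,L)}\Big\}^{-1},$$

*read as zero when $H_0(t,L)=0$, and*

$$E\int\frac{S_0(t\mid L)^h-S_1(t\mid L)}{Q(t)^h}\,\mu_L(dt)=E\int\{y^h-hy+h-1\}\,\mu_L(dt). \tag{6}$$

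The right side of (6) is nonnegative for $h>1$ and nonpositive for $h<1$. It vanishes if all strata have the control survival curve $Q$. The left side compares survival under treatment with what a conditional hazard ratio $h$ would produce, averaged over strata and times with nonnegative weights. Thus the effect is at least as strong as $\breve h$ on a weighted average, and the excess is a measure of prognostic heterogeneity.

### 4.2 Sharpness and necessity

**Proposition 3.** *(i) Fix $0<l\le r<\infty$ and $\Gamma\ge1$. Among laws satisfying (1), (4) and $l\Lambda_0\le\Lambda_1\le r\Lambda_0$, the supremum of $\breve h$ is $\Gamma\max(1,r)$ and the infimum is $\min(1,l)/\Gamma$.*

*(ii) Fix the law of $L$ and a design with $EH_a(\tau,L)>0$ for $a=0,1$. The following are equivalent:*

*(a) the design is separable;*

*(b) the conclusions of Proposition 1 hold with $\Gamma=1$ for all conditional survival functions;*

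*(c) $\breve h=1$ whenever $S_1(\cdot\mid L)=S_0(\cdot\mid L)$.*

By part (ii), the designs under which the weighted log-rank score is centered for every conditional null law are exactly those under which the hazard ratio is conservative for every alternative.

The scale $-\log S$ matters in discrete time. Xu et al. (2026) interpret $\breve h$ through ratios of hazard *probabilities*, and the conditional version of that ratio can be exaggerated. Take two equally likely strata, two time points, a randomized treatment and no censoring. Let the control hazard probabilities be $(1/2,0)$ in one stratum and $(0,1/2)$ in the other, and let treatment double them. The marginal ratios at the two times are 2 and 3, so $\breve h>2$.

### 4.3 Inference and choice of weights

Proposition 1 requires no new estimator. Suppose that $(\hat\theta-\breve\theta)/\mathrm{SE}$ is asymptotically standard normal, and let $z_c$ be the upper $c$-quantile of that distribution. Then the rule

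$$\exp(\hat\theta-z_c\,\mathrm{SE})>\Gamma r$$

is a test of asymptotic level at most $c$ for the hypothesis $\Lambda_1\le r\Lambda_0$, for each $r\ge1$. The tests are simultaneously valid over $r$ and $\Gamma$, because they all use one confidence limit for $\breve\theta$.

Xu et al. (2026, Section 5.2) provide such a standard error for calibrated weights in discrete time, without assuming the CCP model. For hospitalization in their application they report $\hat\theta=0.238$ and $\mathrm{SE}=0.027$. The lower end of the 95% interval for $\breve h$ is about 1.20. Hence $\Lambda_1\le r\Lambda_0$ is rejected for every $r\ge1$ with $\Gamma r<1.20$.

The value of $\breve h$ changes when the weights in one group are rescaled, as Xu et al. (2026) note. Rescaling preserves (4), so the bound holds for every scaling. The proof also allows time-dependent weights, provided that each $H_a$ remains nonincreasing and integrable. For example, take $L=X$ and

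$$w_a(t,X)=G_{1-a}(t\mid X)/P(A=a\mid X).$$

Then $H_0=H_1=G_0G_1$, whatever the dependence of censoring on treatment and covariates. DiRienzo & Lagakos (2001b) used weights of this kind to correct tests of no effect. Proposition 1 shows that they also give a conservative hazard ratio, without division by censoring probabilities.

## 5 Re-examining weighted KM comparisons

### 5.1 Failure of censoring-free contrasts

Postponing an observed failure can lower a KM estimate (Oakes 1993). Under dependent censoring this effect persists in the limit, and it can be of any size.

**Proposition 4.** *Fix $r\in(0,1)$, $t_0\in(0,\tau)$ and $\epsilon>0$. Let $T_0$ and $T_1$ be any survival functions that equal 1 on $[0,t_0]$ and are positive at $\tau$. There is a randomized trial with a three-valued covariate $L=X$ such that $G_1=G_0$, $\Lambda_1(t\mid X)=r\Lambda_0(t\mid X)$ for all $t$ and $X$, and*

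$$\sup_{t\le\tau}|\breve S_a(t)-T_a(t)|<\epsilon,\qquad a=0,1.$$

Exchanging the groups gives the same statement for $r>1$. A treatment that halves the hazard in every stratum can thus show KM survival near 0 under treatment and near 1 under control. In the same trial, $1/2\le\breve h\le1$ by Proposition 1.

The conclusion is not specific to the KM estimator. Let $\phi$ be a contrast of two survival curves, with negative values indicating harm. Suppose that $\phi$ is negative and continuous in the uniform norm at some pair $(T_1,T_0)$ as above. Survival differences and restricted mean differences are examples. Consider any estimator based on $(A,Y,\Delta)$ that is consistent for $\phi$ in randomized trials with independent censoring.

The law of $(A,Y,\Delta)$ in Proposition 4 is also generated by independent censoring with survival curves $\breve S_0$ and $\breve S_1$ (Tsiatis 1975). The estimator therefore converges to $\phi(\breve S_1,\breve S_0)$, which is negative for small $\epsilon$. So such an estimator cannot both be free of the censoring distribution under independent censoring and preserve the direction of the effect under separable designs. The hazard ratio gives up the first property and keeps the second.

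### 5.2 The exact comparison of two weighted curves

Proposition 4 uses heavy censoring. We now determine how far the curves can be reversed for the amount of censoring actually observed.

Suppose that events in $(0,\tau]$ occur only at $t_1<\cdots<t_K=\tau$. Write $W_{ak}=W_a(t_k)$ and

$$q_{ak}=\frac{N_a(t_k)-N_a(t_k-)}{W_{ak}},\qquad \rho_{ak}=\frac{W_{a,k+1}}{W_{ak}(1-q_{ak})}\quad(k<K).$$

Assume that $q_{ak}<1$; then $\rho_{ak}\in(0,1]$. Up to indexing, $1-q_{ak}$ and $\rho_{ak}$ are the limits of the calibrated survival and non-censoring probabilities in Xu et al. (2026). Starting from $f_1=0$, define

$$f_k^+=1-(1-f_k)\frac{1-q_{0k}}{1-q_{1k}},\qquad f_{k+1}=\frac{f_k^+}{\max\{\rho_{1k},\ \rho_{0k}+(1-\rho_{0k})f_k^+\}}, \tag{7}$$

and stop if $f_k^+<0$.

**Proposition 5.** *The array $(W_{ak},q_{ak})$ is generated by some law that satisfies (1), has a separable design, and has $S_1(\cdot\mid L)\ge S_0(\cdot\mid L)$, if and only if $f_k^+\ge0$ for $k=1,\ldots,K$.*

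The number $f_k$ is the largest possible share of the treated risk set that is event-free because of treatment. The first step in (7) accounts for events. The second accounts for censoring, which can increase this share by removing other subjects.

Define the corrected control curve

$$\breve S_0^{\,\flat}(t_k)=(1-f_k^+)\breve S_1(t_k).$$

Since $f_{k+1}\ge f_k^+$, it lies at or below $\breve S_0(t_k)$. The two coincide if at least one group has no censoring at each earlier step. By Proposition 5, the weighted data refute absence of harm exactly when $\breve S_0^{\,\flat}$ rises above $\breve S_1$ at some time. A crossing of the uncorrected curves is not sufficient.

## 6 Quantitative exposures

Let $Z$ be a bounded, nondegenerate exposure with law $p$. Let $S_z(t\mid L)=\exp\{-\Lambda_z(t\mid L)\}$ be continuous in $t$, and assume the analogue of (1). Suppose that $Z$ is independent of $L$, by randomization or after weighting, and that censoring does not depend on $Z$ given $L$. The design is then a single nonincreasing function $H(t,L)$, with

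$$W_z(t)=E\{H(t,L)S_z(t\mid L)\},\qquad dN_z(t)=-E\{H(t,L)\,dS_z(t\mid L)\}.$$

Assume that $W_z(\tau)>0$ for all $z$ and that events have positive probability. The limiting score for Cox regression on $Z$ is

$$D_Z(\beta)=\iint z\,\{dN_z-e^{\beta z}W_z\,dB_\beta\}\,p(dz),\qquad dB_\beta=\frac{\int dN_z\,p(dz)}{\int e^{\beta z}W_z\,p(dz)}.$$

It is strictly decreasing in $\beta$. Suppose that it has a root $\breve\beta$.

**Proposition 6.** *Let $\beta\ge0$. If $z\mapsto e^{-\beta z}\Lambda_z(t\mid L)$ is nonincreasing for all $t\le\tau$ almost surely, then $\breve\beta\le\beta$.*

Replacing $Z$ by $-Z$ gives the corresponding lower bound. In particular, if $\Lambda_z(t\mid L)=e^{\beta z}\Lambda(t\mid L)$ for an arbitrary function $\Lambda(t\mid L)$, then $\breve\beta$ lies between 0 and $\beta$. Attenuation from omitted covariates therefore holds even when those covariates act nonproportionally and also drive censoring.

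## 7 Numerical illustration

Consider a randomized trial with two time points and two equally likely strata. The low-risk stratum has no events. In the high-risk stratum, survival at $(t_1,t_2)$ is $(0.09,\,0.0001)$ under control and $(0.3,\,0.01)$ under treatment. Treatment thus halves the cumulative hazard. In both groups, a low-risk subject remains under observation after $t_1$ with probability $\eta$, and high-risk subjects are not censored.

Table 2 gives the population limits, computed from the formulas above. The row $\eta=1$ contains the true survival probabilities.

**Table 2.** Population limits when the conditional cumulative hazard ratio is 0.5.

| $\eta$ | $\breve S_1(t_2)$ | $\breve S_0(t_2)$ | $\breve S_0^{\,\flat}(t_2)$ | $\breve h$ |
|---|---|---|---|---|
| 1 | 0.505 | 0.500 | 0.500 | 0.96 |
| 0.5 | 0.414 | 0.462 | 0.406 | 0.93 |
| 0.2 | 0.273 | 0.376 | 0.260 | 0.89 |

With censoring, the KM comparison indicates harm of up to ten percentage points. The corrected comparison does not indicate harm, and the hazard ratio stays in $[0.5,1]$.

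A reversal does not need heavy censoring. If all high-risk subjects fail by $t_2$ and $z_a$ is their survival probability at $t_1$, then

$$\breve S_a(t_2)=\frac{\eta(1+z_a)}{2(z_a+\eta)}.$$

This is strictly decreasing in $z_a$ for every $\eta<1$.

**Summary.** Under a separable design, the weighted hazard ratio is a valid one-sided statement about conditional treatment effects. A comparison of weighted KM curves needs the correction (7). The guarantee has limits. It does not restrict how much the hazard ratio understates the effect, and $\Gamma$ must be supplied as a sensitivity parameter. The complete characterization in Proposition 5 covers absence of harm only. We have not obtained an analogous recursion for a general bound $r>1$.

---

# Supplementary Material

## I Technical details

We suppress the arguments $t$ and $L$ where no confusion can arise, and write $S_{a-}$ for $S_a(t-\mid L)$. For an increasing function $B$, its continuous part is $B^c$ and its jumps are $\Delta B$.

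**Lemma S1.** *Let $\kappa\ge0$ be bounded and nonincreasing on $(0,\tau]$. Let $\psi\ge0$ be right-continuous and of bounded variation, with $\psi(0)=0$. Then $\int\kappa\,d\psi\ge0$.*

**Proof.** Write $\kappa(t)=\int_0^\infty1\{\kappa(t)>s\}\,ds$. Each set $\{t:\kappa(t)>s\}$ is empty or an interval $(0,c)$ or $(0,c]$. Its $d\psi$-measure is 0, $\psi(c-)$ or $\psi(c)$, and hence nonnegative. Fubini's theorem gives the result. ∎

**Proof of Proposition 1.** Exchanging the groups replaces $\breve h$ by $1/\breve h$ and preserves (4), so (ii) follows from (i). It suffices to prove (i) for $r>1$. Indeed, if the hypothesis holds with $r\le1$, then it holds with every $r'>1$, and we may let $r'\downarrow1$.

Fix $r>1$ and put $h=\Gamma r$. We show that $D(h)\le0$, which implies $\breve h\le h$.

*Step 1: dividing the score.* Define finite measures

$$dB=\frac{dN_0+dN_1}{W_0+hW_1},\qquad dM_1=dN_1-hW_1\,dB,\qquad dM_0=dN_0-W_0\,dB.$$

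Then $dM_0+dM_1=0$, and $dM_1$ is the integrand in (5). Hence, for every nonrandom measurable $g:(0,\tau]\to[0,1]$,

$$D(h)=\int g\,dM_1-\int(1-g)\,dM_0. \tag{S1}$$

*Step 2: passing to the separable pair.* The measures $-dS_a$ and $dB$ are nonnegative, and $h=\Gamma_0\Gamma_1r$. By (4), the following inequalities hold between signed measures:

$$dM_1=E\{H_1(-dS_1-hS_{1-}\,dB)\}\le\Gamma_1E\{H_1^*(-dS_1-r\Gamma_0S_{1-}\,dB)\}, \tag{S2}$$

$$-dM_0=E\{H_0(dS_0+S_{0-}\,dB)\}\le E\{H_0^*(dS_0+\Gamma_0S_{0-}\,dB)\}. \tag{S3}$$

*Step 3: integrating factors.* Fix $\epsilon\in(0,1)$. Let $\tilde B$ have continuous part $\Gamma_0B^c$ and jumps $\min(\Gamma_0\Delta B,1-\epsilon)$. Put

$$Q(t)=e^{-\tilde B^c(t)}\prod_{s\le t}\{1-\Delta\tilde B(s)\},\qquad y_0=\frac{S_0}{Q},\qquad y_1=\frac{S_1}{Q^r}.$$

The function $Q$ is nonrandom and nonincreasing, with $Q(0)=1$ and $Q(\tau)>0$. The product rule gives

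$$Q\,dy_0=dS_0+S_{0-}\,d\tilde B,\qquad Q^r\,dy_1=dS_1+S_{1-}\,Q^r\,d(Q^{-r}).$$

The measure $Q^r\,d(Q^{-r})$ has continuous part $r\,d\tilde B^c$ and atoms $1-(1-\Delta\tilde B)^r$. By Bernoulli's inequality, each atom is at most $r\Delta\tilde B$. Thus $Q^r\,d(Q^{-r})\le r\Gamma_0\,dB$, and (S2)–(S3) yield

$$dM_1\le-\Gamma_1E(H_1^*Q^r\,dy_1), \tag{S4}$$

$$-dM_0\le E(H_0^*Q\,dy_0)+E(H_0^*S_{0-})\,d(\Gamma_0B-\tilde B). \tag{S5}$$

*Step 4: choosing the proportion.* With $b$ as in (3), take

$$g=\frac1{1+r\Gamma_1bQ^{r-1}}.$$

This function is nonrandom because $b$ is. By construction,

$$\kappa:=(1-g)QH_0^*=r\Gamma_1\,g\,Q^rH_1^*=\Big\{\frac1{QH_0^*}+\frac1{r\Gamma_1Q^rH_1^*}\Big\}^{-1},$$

with $\kappa=0$ where $H_0^*=0$. Both $QH_0^*$ and $Q^rH_1^*$ are nonincreasing in $t$. Hence so is $\kappa$, for every value of $L$.

Substituting (S4)–(S5) into (S1) gives

$$D(h)\le-E\int\kappa\,d\psi+R_\epsilon,\qquad \psi=\frac{y_1}r-y_0+1-\frac1r, \tag{S6}$$

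where

$$R_\epsilon=\int(1-g)\,E(H_0^*S_{0-})\,d(\Gamma_0B-\tilde B).$$

Interchanging expectation and integration is justified because $\kappa\le H_0(0+,L)$ is integrable and the total variation of $\psi$ is bounded uniformly in $L$.

*Step 5: signs.* We have $\psi(0)=0$. The hypothesis says that $S_1\ge S_0^r$, so $y_1\ge y_0^r$. By convexity of $y\mapsto y^r$,

$$r\psi\ge y_0^r-ry_0+r-1\ge0.$$

Lemma S1 therefore gives $\int\kappa\,d\psi\ge0$ almost surely.

The measure $d(\Gamma_0B-\tilde B)$ is supported on the times where $\Delta\tilde B=1-\epsilon$. At such times $Q\le\epsilon$, so $1-g\le r\Gamma_1b\,\epsilon^{r-1}$. Since $bH_0^*=H_1^*\le H_1$,

$$R_\epsilon\le r\Gamma\,\epsilon^{r-1}\,E\{H_1(0+,L)\}\,B(\tau).$$

This tends to zero as $\epsilon\downarrow0$, while $D(h)$ does not depend on $\epsilon$. Hence $D(h)\le0$. ∎

**Proof of Proposition 2.** Repeat Steps 1–4 above with $H_a^*=H_a$, $\Gamma_0=\Gamma_1=1$ and $r=h=\breve h$. The measure $dB$ has no atoms, so $\tilde B=B$, $Q=e^{-B}$ and $R_\epsilon=0$. Every inequality in these steps is now an equality, and the restriction $r>1$ is not used. Thus

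$$0=D(h)=-E\int\kappa\,d\psi.$$

The function $\kappa$ is nonincreasing and left-continuous, so it defines a measure through $\mu_L([t,\tau])=\kappa(t,L)$. Fubini's theorem gives $\int\kappa\,d\psi=\int\psi\,d\mu_L$. Finally,

$$h\psi=\frac{S_1-S_0^h}{Q^h}+(y^h-hy+h-1),$$

which proves (6). ∎

**Proof of Proposition 3.** (i) The bounds follow from Proposition 1. To approach the upper one, let $L\in\{0,1\}$ be unmeasured with $P(L=1)=\epsilon$. Use unit weights and no censoring, and set

$$P(A=1\mid L=0)=\tfrac12,\qquad P(A=1\mid L=1)=\frac{\Gamma}{1+\Gamma}.$$

Condition (4) holds with $H_0^*=H_1^*=H_0$, $\Gamma_0=1$ and $\Gamma_1=\Gamma$.

Let events occur only in stratum 1 and only at time $\tau$, with $S_0(\tau\mid1)=s\in(0,1)$ and $S_1(\tau\mid1)=s^r$. With one event time, $\breve h$ is the ratio of the two observed event probabilities. Therefore

$$\breve h\to\Gamma\,\frac{1-s^r}{1-s}\qquad\text{as }\epsilon\downarrow0.$$

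This limit tends to $\Gamma r$ as $s\uparrow1$ and to $\Gamma$ as $s\downarrow0$. So the supremum is $\Gamma\max(1,r)$. The infimum follows by exchanging the groups.

(ii) Proposition 1 shows that (a) implies (b). Taking $l=r=1$ shows that (b) implies (c).

Assume (c), and fix $t\in(0,\tau]$. In both groups, let an event occur at $t$ with probability $q(L)\in[1/4,1/2]$, and let there be no other events up to $\tau$. Then $\breve h=1$ means that

$$\frac{E\{H_1(t,L)q(L)\}}{EH_1(t,L)}=\frac{E\{H_0(t,L)q(L)\}}{EH_0(t,L)}.$$

Since $q$ is arbitrary, $H_1(t,L)=b(t)H_0(t,L)$ almost surely, with $b(t)=EH_1(t,L)/EH_0(t,L)$. By left continuity, the exceptional null set can be chosen independently of $t$. This is (a). ∎

**Proof of Proposition 4.** Let $\delta,\eta\in(0,1/2)$ and put $m=\delta^{(1+r)/2}$. Assign treatment with probability $1/2$ independently of $X$, where

$$P(X=1)=\eta,\qquad P(X=2)=\eta m,\qquad P(X=0)=1-\eta-\eta m.$$

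Subjects with $X=0$ have no events and are censored at $t_0$. The others are followed to $\tau$. There are no events before $t_0$. For $t\ge t_0$, set

$$S_0(t\mid1)=\delta\,T_1(t)^{1/r},\qquad S_0(t\mid2)=T_0(t),\qquad S_1(t\mid X)=S_0(t\mid X)^r.$$

Then $G_1=G_0$ and $\Lambda_1=r\Lambda_0$.

The whole population is at risk at $t_0$, and those who remain afterwards are not censored before $\tau$. Hence, for $t_0\le t\le\tau$,

$$\breve S_1(t)=\{1-\eta(1-\delta^r)\}\,\frac{\delta^rT_1(t)+mT_0(t)^r}{\delta^r+m},$$

$$\breve S_0(t)=\{1-\eta(1-\delta)\}\,\frac{\delta T_1(t)^{1/r}+mT_0(t)}{\delta+m}.$$

As $\delta\downarrow0$, both $m/\delta^r$ and $\delta/m$ equal $\delta^{(1-r)/2}$ and tend to zero. Letting also $\eta\downarrow0$ gives $\breve S_a\to T_a$ uniformly. ∎

**Proof of Proposition 5.** Write $H_{ak}=H_a(t_k,L)$ and $S_{ak}=S_a(t_k\mid L)$, with $S_{a0}=1$. Put $o(f)=f/(1-f)$. By induction, $f_k<1$ and $f_k^+<1$ as long as the recursion continues. For $f_k^+\ge0$, the second equation of (7) says that $f_{k+1}$ is the largest number in $[0,1)$ satisfying

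$$f_{k+1}\le f_k^+/\rho_{1k},\qquad o(f_{k+1})\le o(f_k^+)/\rho_{0k}. \tag{S7}$$

*Necessity.* Suppose that $H_{1k}=b_kH_{0k}$ and $S_{1k}\ge S_{0k}$. Define the nonnegative numbers

$$\varphi_k=\frac{E\{H_{1k}(S_{1,k-1}-S_{0,k-1})\}}{W_{1k}},\qquad \varphi_k^+=\frac{E\{H_{1k}(S_{1k}-S_{0k})\}}{W_{1k}(1-q_{1k})}.$$

Then $\varphi_1=0$. Because $E(H_{ak}S_{ak})=W_{ak}(1-q_{ak})$, separability gives

$$1-\varphi_k=\frac{b_kW_{0k}}{W_{1k}},\qquad 1-\varphi_k^+=(1-\varphi_k)\frac{1-q_{0k}}{1-q_{1k}}.$$

The inequality $H_{1,k+1}\le H_{1k}$ implies $\varphi_{k+1}\le\varphi_k^+/\rho_{1k}$. The inequality $H_{0,k+1}\le H_{0k}$ implies

$$o(\varphi_{k+1})=\frac{E\{H_{0,k+1}(S_{1k}-S_{0k})\}}{W_{0,k+1}}\le\frac{E\{H_{0k}(S_{1k}-S_{0k})\}}{\rho_{0k}W_{0k}(1-q_{0k})}=\frac{o(\varphi_k^+)}{\rho_{0k}}.$$

Both maps in (7) are increasing. Induction therefore gives $\varphi_k\le f_k$ and $0\le\varphi_k^+\le f_k^+$ for all $k$.

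*Sufficiency.* Suppose that all $f_k^+\ge0$. We construct $L$ as the path of a Markov chain with three states:

- I: event-free under both treatments;
- II: event-free under treatment 1 only;
- III: event-free under neither treatment.

The chain starts in I. The path determines $U^{(0)}\le U^{(1)}$, so (1) and $S_1\ge S_0$ hold. Put

$$b_k=(1-f_k)W_{1k}/W_{0k},\qquad H_{01}=W_{01},\qquad H_{1k}=b_kH_{0k}.$$

We define the transitions and the $H_{0k}$ recursively so that, just before $t_k$,

$$E[H_{0k}1\{\mathrm I\}]=W_{0k},\qquad E[H_{0k}1\{\mathrm{II}\}]=W_{0k}\,o(f_k). \tag{S8}$$

This holds at $k=1$. It gives the treated risk set the mass $b_kW_{0k}/(1-f_k)=W_{1k}$, as required.

At $t_k$, a subject leaves I with probability $q_{0k}$. Each subject who leaves I or is already in II goes to II with probability $\alpha_k$, and to III otherwise. Choose $\alpha_k$ so that

$$\alpha_k\{q_{0k}+o(f_k)\}=(1-q_{0k})\,o(f_k^+)=\frac{1-q_{1k}}{1-f_k}-(1-q_{0k}).$$

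The right side is nonnegative because $f_k^+\ge0$. It is at most $q_{0k}+o(f_k)$ because $q_{1k}\ge0$. So a solution $\alpha_k\in[0,1]$ exists. The resulting weighted hazard probabilities are $q_{0k}$ and $q_{1k}$.

After this transition, set $H_{0,k+1}=\rho_{0k}H_{0k}$ in state I and $H_{0,k+1}=\sigma_kH_{0k}$ otherwise, where

$$\sigma_k=\rho_{0k}\,o(f_{k+1})/o(f_k^+).$$

If $f_k^+=0$, take $\sigma_k=\rho_{0k}$. Then (S8) holds at $k+1$, and $\sigma_k\le1$ by (S7). Thus $H_{0k}$ is nonincreasing in $k$.

It remains to check that $H_{1k}$ is nonincreasing. The definition of $b_k$ gives

$$\frac{b_{k+1}}{b_k}=\frac{1-f_{k+1}}{1-f_k^+}\cdot\frac{\rho_{1k}}{\rho_{0k}}.$$

In state I, the ratio $H_{1,k+1}/H_{1k}$ equals $\rho_{1k}(1-f_{k+1})/(1-f_k^+)$. This is at most 1 because $f_{k+1}\ge f_k^+$. In the other states the ratio equals $\rho_{1k}f_{k+1}/f_k^+$, or $\rho_{1k}$ if $f_k^+=0$. This is at most 1 by (S7).

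Finally, randomize treatment with probability $1/2$ and use the constant weights $w_a=2W_{a1}$. Let censoring take values in $\{t_1,\ldots,t_K\}$ with $G_a(t_k\mid L)=H_{ak}/W_{a1}$. This law has the constructed separable design and generates the given array. ∎

**Proof of Proposition 6.** Write $r_z=e^{\beta z}$ and $B=B_\beta$, which is continuous. Define

$$n_z(t)=r_ze^{-r_zB(t)},\qquad \chi_z(t,L)=\frac{S_z(t\mid L)\,e^{r_zB(t)}-1}{r_z},\qquad g(t)=\frac{\int zn_z(t)\,p(dz)}{\int n_z(t)\,p(dz)}.$$

Then

$$dN_z-r_zW_z\,dB=-E(Hn_z\,d\chi_z).$$

These residual measures integrate to zero over $p(dz)$, by the definition of $B$. We may therefore replace $z$ by $z-g(t)$ in the score. This gives

$$D_Z(\beta)=-E\int H\,d\Psi,\qquad \Psi(t,L)=\int\Big\{\int_0^t(z-g)\,n_z\,d\chi_z\Big\}\,p(dz).$$

By Lemma S1, it suffices to show that $\Psi\ge0$.

First, $\chi_z$ is nondecreasing in $z$. To see this, write

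$$\chi_z=-\int_0^{d_z}e^{-r_zs}\,ds,\qquad d_z=\Lambda_z/r_z-B.$$

The expression $-\int_0^de^{-rs}\,ds$ is decreasing in $d$. It is nondecreasing in $r$, because its derivative $\int_0^dse^{-rs}\,ds$ is nonnegative for either sign of $d$. By hypothesis $d_z$ is nonincreasing in $z$, and $r_z$ is nondecreasing since $\beta\ge0$. The claim follows.

Next, $dn_z=-r_zn_z\,dB$ and $dg=-c\,dB$, where

$$c(t)=\frac{\int r_z(z-g)\,n_z\,p(dz)}{\int n_z\,p(dz)}.$$

We have $c\ge0$, since it is the covariance of two nondecreasing functions of $z$. Integration by parts in $t$, with $\chi_z(0)=0$, gives

$$\Psi(t)=\int\{z-g(t)\}\,\chi_z(t)\,n_z(t)\,p(dz)+\int_0^t\!\int\{r_z(z-g)-c\}\,\chi_z\,n_z\,p(dz)\,dB. \tag{S9}$$

Both $z-g$ and $r_z(z-g)-c$ integrate to zero against $n_z\,p(dz)$. Each changes sign at most once in $z$, from nonpositive to nonnegative. For the second function, this holds because it is nonpositive for $z\le g$ and increasing for $z\ge g$.

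A function with these two properties has a nonnegative integral against any nondecreasing $\chi_z$. Indeed, one may subtract from $\chi_z$ a constant lying between its values on the two sides of the sign change, after which the integrand is nonnegative. Both terms of (S9) are therefore nonnegative. Hence $D_Z(\beta)\le0$ and $\breve\beta\le\beta$. ∎
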